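# RANK INVARIANCE AND INDIVIDUAL EFFECTS IN PARTITIONED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

We ask what the partitioned quantile regression model of Zhang (2017) reveals about individuals. We assume that the model holds at every quantile level, that each individual's response function is continuous and has the same partitioned form, and that the regressors are exogenous with compact convex product support. Heterogeneity may be of any dimension. Suppose that means are finite, that quantiles are continuous and strictly increasing, and that both the nuisance function and the varying coefficient at one point change on every interval of levels. Then ranks must be invariant, so the joint law of all counterfactual outcomes is identified. In the additive submodel with smooth quantiles and positive densities, rank invariance is never implied. There we find the identified set for the joint law of an individual's rank and marginal effects at a point, up to Wasserstein closure. With two components, the only restrictions are that, given the rank, the effects have the quantile derivatives as their means and are uncorrelated across components.

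## 1. INTRODUCTION

This paper studies the structural content of the quantile regression model

$$q(\tau,x,w,z)=\theta(\tau,x)+m(\tau,z)+g(\tau,x)^Tw,\qquad 0<\tau<1, \tag{1.1}$$

where $q$ is the $\tau$-th quantile of an outcome $Y$ given $(X,W,Z)=(x,w,z)$. Zhang (2017), building on Christopeit and Hoderlein (2006), proposed an estimator of its marginal effects at a given $\tau$. Special cases include the partially linear model, the varying coefficient model ($m\equiv0$), and the additive model

$$q(\tau,x,z)=\theta(\tau,x)+m(\tau,z). \tag{1.2}$$

Zhang offers two readings of the estimates. The first treats them as local averages of heterogeneous individual effects. The second, used in the application, treats $\tau$ as the ranking of a firm's unobserved productivity. If that ranking is unchanged when the regressors change, the estimates are the effects for an individual firm.

Zhang also motivates additivity by the separability of utility and production functions. Separability is a property of individuals. It suggests that the outcome an individual would obtain at $(x,w,z)$ is

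$$Y(x,w,z)=\Theta(x)+M(z)+G(x)^Tw, \tag{1.3}$$

where $\Theta$, $M$ and $G$ are random functions. Neither (1.1) nor (1.3) implies the other. Our question is which reading is justified when both hold.

The answer depends on the submodel. Under continuity and finite means, (1.1) and (1.3) force rank invariance if $m$, and $g$ at a single value of $x$, vary on every interval of levels (Theorem 3.1). The heterogeneity in (1.3) then collapses to one dimension. For smooth models with $g$ analytic in $\tau$, this condition is also necessary (Corollary 3.2).

A smooth additive model never forces rank invariance. For any number of additive components, Theorem 4.1 characterizes the closure of the identified set for the law of the individual marginal effects. Given the rank, the mean of every product of effects from distinct components is identified, and there is no other restriction. In particular, the share of individuals with a positive effect can be any number in $(0,1)$, even if all quantile effects are positive.

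The closest earlier work is Hoderlein and Mammen (2007), who identify the mean of the marginal effect given the rank; see also Sasaki (2015) and Kasy (2022). Hoderlein and Mammen (2009) discuss these local averages in structured models, including additive ones. Their mean restriction is the first-order part of Theorem 4.1. Conditional second moments appear in the formula of Gourieroux, Laurent, and Scaillet (2000) for the Hessian of a portfolio quantile. Our main contribution is the converse part of Theorem 4.1, which requires additive random functions that reproduce a continuum of distributions exactly.

Rank invariance is usually assumed (Matzkin, 2003), and its strength is discussed by Heckman, Smith, and Clements (1997). In linear models, comonotone random coefficients generate linear quantiles (Koenker and Xiao, 2006). Conversely, an integrable sum whose quantiles add has comonotone summands (Cheung, 2010), and part (i) of Theorem 3.1 is an instance of that fact. Random coefficient methods (Beran and Hall, 1992) concern the law of the intercept and slope at a fixed $(x,z)$, and do not link different values of $(x,z)$. Parts (ii) and (iii) supply that link. To our knowledge, they and the characterization in Theorem 4.1 are new.

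Section 2 sets out the assumptions. Section 3 treats the general model and Section 4 the additive model. Section 5 gives examples and Section 6 concludes. Proofs are collected in the Appendix.

## 2. STRUCTURAL MODEL

Write $v=(x,w,z)$, with $x$ scalar. The regressors have support $\mathcal V=\mathcal X\times\mathcal W\times\mathcal Z$, where each factor is compact and convex with nonempty interior. Fix $z_0\in\mathcal Z$ and normalize $m(\tau,z_0)=M(z_0)=0$. A dot denotes differentiation in the quantile level, $\nabla$ is the gradient in $v$, and $U$ is uniform on $(0,1)$.

**Assumption 2.1.** The function $q$ has the form (1.1), is continuous on $(0,1)\times\mathcal V$, and is strictly increasing in $\tau$. For every $v$, $\int_0^1|q(\tau,v)|d\tau<\infty$.

Let $F(\cdot|v)$ be the distribution function with quantile function $q(\cdot,v)$. It is jointly continuous in $(y,v)$, and $q(F(y|v),v)=y$ whenever $0<F(y|v)<1$.

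A *structure* is a random continuous function $Y(\cdot)$ of the form (1.3) such that $Y(v)\sim F(\cdot|v)$ for every $v$. If $Y(\cdot)$ is independent of the regressors and we observe $Y=Y(X,W,Z)$, all structures generate the same data distribution.

The individual's *rank* at $v$ is $R(v)=F(Y(v)|v)$. It is uniform for each $v$ and continuous in $v$. A structure is *rank invariant* if $R(v)$ does not depend on $v$, almost surely. The random function $q(U,\cdot)$ is always a structure, and in law it is the only rank invariant one.

Some results need more smoothness. The integer $k\ge1$ will be the number of additive components.

**Assumption 2.2.** The functions $q$, $\dot q$, $\ddot q$ and their gradients in $v$ exist and are continuous on $(0,1)\times\mathcal V$. Moreover, $\dot q>0$ and $\int_0^1\sup_v\|\nabla q(\tau,v)\|^kd\tau<\infty$.

A function of $\tau$ is *nowhere constant* if it is constant on no open interval. For $m$, this refers to the function-valued map $\tau\mapsto m(\tau,\cdot)$. Thus $m$ is nowhere constant unless $Z$ acts as a pure location shift on some interval of levels.

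## 3. IDENTIFICATION IN THE GENERAL MODEL

**THEOREM 3.1.** *Under Assumption 2.1, every structure has the following properties, almost surely.*

*(i) The rank does not depend on $w$, and $G(x)=g(R(v),x)$ at each given $v$.*

*(ii) If $g(\cdot,x_0)$ is nowhere constant for some $x_0\in\mathcal X$, then at every $x$ the rank does not depend on $z$.*

*(iii) If in addition $m$ is nowhere constant, the structure is rank invariant. Hence the law of the random function $Y(\cdot)$ is identified and equals that of $q(U,\cdot)$.*

The three terms of the model constrain one another in turn. Linearity in $w$ ties an individual's slope to the rank. The slope does not involve $z$, so the rank cannot move with $z$. This ties $M$ to the rank. Since $M$ does not involve $x$, the rank cannot move with $x$ either.

**COROLLARY 3.2.** *Suppose Assumptions 2.1 and 2.2 hold with $k=2$. Suppose also that each function $g(\cdot,x)$ is either constant or nowhere constant, as is true if it is analytic. Then all structures are rank invariant if and only if some $g(\cdot,x)$ is nonconstant and $m$ is nowhere constant.*

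**Remark 3.1.** The proof of Theorem 3.1 also applies when $X$ or $Z$ is absent. In the partially linear model, a nowhere constant slope therefore forces rank invariance.

In the varying coefficient model, ranks cannot depend on $w$. However, $q(R(x),x,w)$ is a structure for every continuous $(0,1)$-valued process $R(x)$ with uniform marginals. In Zhang's production function application, our assumptions would thus make a firm's rank invariant to capital and labour. They would not make it invariant to management expense.

The next result allows the quantile model to be misspecified.

**THEOREM 3.3.** *Let $\mathcal W=[-1,1]$. Let $q$ satisfy Assumption 2.1 and be continuously differentiable in $\tau$. Suppose that, for some $z_1$ and constants $0<c\le C$,*

$$c\le\dot q(\tau,v)\le C,\qquad |\dot g(\tau,x)|\ge c,\qquad |\dot m(\tau,z_1)|\ge c\qquad\text{for all }\tau,v.$$

*Let $Y(\cdot)$ be any random function of the form (1.3) with continuous marginal distributions. Denote its own quantile function by $\tilde q$ and its own ranks by $R(v)$. If $\sup_v\int_0^1|\tilde q(\tau,v)-q(\tau,v)|d\tau\le\epsilon$, then*

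$$\sup_{v,v'}\mathrm E|R(v)-R(v')|\le K\sqrt\epsilon,$$

*where $K$ depends only on $c$ and $C$.*

Example 5.3 shows that the square root cannot be improved.

## 4. ADDITIVE QUANTILE REGRESSION

Now let $v=(v_1,\dots,v_k)$ range over $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_k$, where each $\mathcal V_j\subset\mathbb R^{p_j}$ is compact and convex with nonempty interior. Suppose

$$q(\tau,v)=\sum_{j=1}^kq_j(\tau,v_j). \tag{4.1}$$

Model (1.2) is the case $k=2$. A *regular additive structure* is a random continuously differentiable function $Y(v)=\sum_j\Theta_j(v_j)$ with $Y(v)\sim F(\cdot|v)$ for all $v$ and $\mathrm E\sup_v\|\nabla Y(v)\|^k<\infty$.

Fix an interior point $v^*$, let $\nabla_j$ be the gradient in $v_j$, and write

$$R=R(v^*),\qquad D_j=\nabla_jY(v^*),\qquad \mu_j(\tau)=\nabla_jq(\tau,v^*).$$

Thus $D=(D_1,\dots,D_k)$ collects the individual marginal effects and $\mu=(\mu_1,\dots,\mu_k)$ the quantile marginal effects. The identified set $\mathcal I$ consists of the laws of $(R,D)$ generated by regular additive structures.

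**THEOREM 4.1.** *Suppose (4.1) and Assumption 2.2 hold. The closure of $\mathcal I$ in the Wasserstein metric of order $k$ is the set $\mathcal M$ of all laws with finite $k$-th moments under which $R$ is uniform and*

$$\mathrm E\Big[\bigotimes_{j\in B}\{D_j-\mu_j(R)\}\,\Big|\,R\Big]=0\quad\text{for every nonempty }B\subset\{1,\dots,k\}. \tag{4.2}$$

Here $\otimes$ is the Kronecker product. For model (1.2), the restrictions are

$$\mathrm E(D_X|R)=\partial_x\theta(R,x^*),\qquad \mathrm E(D_Z|R)=\nabla_zm(R,z^*),\qquad \mathrm{Cov}(D_X,D_Z|R)=0.$$

The first two are those of Hoderlein and Mammen (2007). Up to closure, the third is all that individual additivity contributes. Only the law of $(R,D)$ is approximated in the theorem. Every approximating structure reproduces the observed distributions exactly, at all $v$.

**COROLLARY 4.2.** *Under the assumptions of Theorem 4.1, take any coordinate of $D$ and any $\pi\in(0,1)$. There is a regular additive structure under which that coordinate is positive with probability $\pi$.*

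**Remark 4.1.** One cannot simply perturb the rank, because $q(R(v),v)$ is generally not additive in $v$. The proof instead writes $\dot q^2$ as a sum of squares of additive functions. This produces additive noise whose scale is $\dot q$. A tilt of the noise distribution, which does not depend on $v$, then cancels its effect on every marginal law. Finally, parts of the noise are made to move with $v$ at prescribed velocities. Condition (4.2) ensures that this motion is invisible in the data.

## 5. EXAMPLES

**Example 5.1 (rank reversal).** Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent standard normal variables, with distribution function $\Phi$. On $[-1,1]^2$, let

$$Y(x,z)=2x\varepsilon_1+2z\varepsilon_2+(x^2+z^2-1)\varepsilon_3.$$

Its variance is $(1+x^2+z^2)^2$. This is the classical distance property of focal conics (see Hilbert and Cohn-Vossen, 1952), here a pair of parabolas. Hence $q=(1+x^2+z^2)\Phi^{-1}(\tau)$. Responses and quantiles are both additive, yet $Y(1,0)=-Y(-1,0)$, so ranks are completely reversed.

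Now add a regressor $w\in[0,1]$ and let $q=(1+x^2+z^2+w)\Phi^{-1}(\tau)$. By Theorem 3.1, every structure for this model is rank invariant.

**Example 5.2 (finite means are needed).** Let $Y=\varepsilon_1+w\varepsilon_2+z\varepsilon_3$ for $w,z\in[0,1]$, with independent standard Cauchy variables. Then $q=(1+w+z)\tan\{\pi(\tau-1/2)\}$. Every condition of Theorem 3.1 except integrability holds, and ranks are not invariant.

**Example 5.3 (central quantiles are not enough).** Let $Y=(3+w+z)U+\delta w\xi$ for $w\in[-1,1]$ and $z\in[0,1]$. Here $0<\delta\le1/2$ and $\xi$ is an independent symmetric random sign.

The quantiles equal $q=(3+w+z)\tau$ for $\tau\in[\delta/2,1-\delta/2]$ and differ from it by at most $\delta$ elsewhere. Thus Theorem 3.3 applies with $\epsilon=\delta^2$. At $z=0$, the rank is $U$ when $w=0$. It is $U+\delta\xi/4$ when $w=1$ and $U\in[\delta/2,1-\delta/2]$. The expected absolute change is therefore at least $\sqrt\epsilon/8$.

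## 6. CONCLUSION

When individuals and quantiles share the partitioned form at all levels, the meaning of the quantile effects depends on which terms vary with $\tau$. Under the conditions of Theorem 3.1(iii) they are individual effects. In a smooth additive model they are local averages, and (4.2) exhausts, up to closure, what can be learned about the effects at a point.

Two questions remain open. Corollary 3.2 does not cover nonconstant coefficients with flat pieces. Theorem 4.1 does not describe the effects of finite changes in the regressors.

## APPENDIX: Proofs

The first two lemmas are equality cases of classical rearrangement inequalities (Cambanis, Simons, and Stout, 1976). We prove them for completeness.

**LEMMA A.1.** *Let $R,R'$ be uniform, and let $\phi$ be strictly increasing and integrable on $(0,1)$. Then $\mathrm E[\phi(R)(R-R')]\ge0$, with equality only if $R=R'$ almost surely. If $\dot\phi\ge c$, the expectation is at least $(c/2)\mathrm E(R-R')^2$.*

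**Proof.** Since $R$ and $R'$ have the same law, $\mathrm E\int_R^{R'}\phi(t)dt=0$. The expectation in question therefore equals $\mathrm E\int_R^{R'}\{\phi(t)-\phi(R)\}dt$. This integral is positive unless $R=R'$, and is at least $c(R-R')^2/2$ if $\dot\phi\ge c$. ■

**LEMMA A.2.** *Let $Q_1,Q_2$ be continuous, strictly increasing and integrable on $(0,1)$, and let $R_1,R_2$ be uniform. If $Q_1(R_1)-Q_2(R_2)$ has the law of $Q_1(U)-Q_2(U)$, then $R_1=R_2$ almost surely.*

**Proof.** Let $F_i$ be the distribution function of $Q_i(U)$. For real $t$,

$$\begin{aligned}\mathrm E\{Q_1(R_1)-Q_2(R_2)-t\}_+&=\int\Pr\{R_1>F_1(y+t),\,R_2\le F_2(y)\}dy\\&\ge\int\{F_2(y)-F_1(y+t)\}_+dy=\mathrm E\{Q_1(U)-Q_2(U)-t\}_+.\end{aligned}$$

The two ends are finite and equal. The integrands are ordered and continuous, so they agree everywhere. Taking $y=Q_2(u)$ and $t=Q_1(u)-Q_2(u)$ gives $\Pr(R_1>u\ge R_2)=0$ for every $u\in(0,1)$. Hence $R_1\le R_2$ almost surely, and the two have equal means. ■

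**LEMMA A.3.** *Let $J$ be a compact interval. Let $Q\in C^2(J)$ satisfy $\dot Q>0$, and let $\ell\in C^1(J)$ vanish at both endpoints. For every $\varphi\in C^1(\mathbb R)$,*

$$\int_J\int_0^1\varphi(Q+r\ell\dot Q)\Big\{1+r\dot\ell+(2r-1)\ell\frac{\ddot Q}{\dot Q}\Big\}dr\,ds=\int_J\varphi(Q)ds,$$

*where $Q$, $\ell$ and their derivatives are evaluated at $s$.*

**Proof.** Put $y=Q+r\ell\dot Q$ and $\beta=\dot\ell+\ell\ddot Q/\dot Q$. Then $\partial_ry=\ell\dot Q$ and $\partial_sy=(1+r\beta)\dot Q$. The integrand on the left equals

$$\partial_s\{(1-r)\ell\varphi(y)\}-\partial_r\{(1-r)(1+r\beta)\varphi(y)\},$$

because the terms in $\varphi'$ cancel. The first term integrates to zero in $s$. The second, with its sign, integrates to $\varphi(Q)$ in $r$. ■

**LEMMA A.4.** *Let $\Psi:[0,1]\to[0,1]$ be smooth and vanish near $0$ and $1$. If $|\vartheta|\,\|\Psi'\|_\infty\le1/2$, the map $a\mapsto a-\vartheta\Psi(a)$ has a smooth increasing inverse $H(\vartheta,\cdot)$ on $[0,1]$. The variable $H(\vartheta,U)$ has density $1-\vartheta\Psi'$. Moreover, $H(0,a)=a$, $|\partial_\vartheta H|\le2$ and $\partial_\vartheta H(0,a)=\Psi(a)$.*

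**Proof.** The map fixes the endpoints and has derivative at least $1/2$. It is the distribution function of $H(\vartheta,U)$. Implicit differentiation gives $\partial_\vartheta H=\Psi(H)/\{1-\vartheta\Psi'(H)\}$. ■

**Proof of Theorem 3.1.** (i) Fix $(x,z)$ and two points $w_1,w_2$ with midpoint $w_0$. Write $Y_i$, $Q_i$ and $R_i$ for the outcome, quantile function and rank at $w_i$. Then $Y_i=Q_i(R_i)$, $Y_1+Y_2=2Y_0$ and $Q_1+Q_2=2Q_0$. Therefore

$$\sum_{i=1}^2\mathrm E[Q_i(R_i)(R_i-R_0)]=\mathrm E\big[\{2Q_0(R_0)-Q_1(R_1)-Q_2(R_2)\}R_0\big]=0. \tag{A.1}$$

Lemma A.1 gives $R_1=R_0=R_2$. By path continuity we may write $R(x,z)$ for the rank. Subtracting the outcomes gives $\{G(x)-g(R(x,z),x)\}^T(w_1-w_2)=0$. Since $\mathcal W$ has nonempty interior, $G(x)=g(R(x,z),x)$.

(ii) Almost surely, $g(R(x_0,z),x_0)=G(x_0)$ on a countable dense set of $z$. By continuity this holds at every $z$ with $0<R(x_0,z)<1$. The range of $z\mapsto R(x_0,z)$ is an interval, and $g(\cdot,x_0)$ is constant on its interior. The range must therefore be a single point $R_*$, and

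$$M(z)=Y(x_0,w,z)-Y(x_0,w,z_0)=m(R_*,z).$$

For any other $x$, the difference $Y(x,w,z)-Y(x,w,z_0)$ is again $M(z)$. It thus has the law of $m(U,z)=q(U,x,w,z)-q(U,x,w,z_0)$. Lemma A.2 gives $R(x,z)=R(x,z_0)$. By continuity we may write $R(x)$ for the rank.

(iii) By (ii) and continuity, almost surely $m(R(x),\cdot)=M(\cdot)$ at every $x$ with $0<R(x)<1$. The range of $x\mapsto R(x)$ is an interval on whose interior $\tau\mapsto m(\tau,\cdot)$ is constant. It is therefore a point. ■

**Proof of Corollary 3.2.** Sufficiency is Theorem 3.1.

Suppose $m(\tau,\cdot)$ is constant on an open interval $J$. Take $\Psi\not\equiv0$ in Lemma A.4 with support in $J$, and let $\xi$ be a symmetric random sign independent of $U$. For any $x_0\in\mathcal X$ and small $\epsilon>0$, set $R(x)=H(\epsilon\xi(x-x_0),U)$.

Averaging the density over $\xi$ shows that $R(x)$ is uniform. It lies in $J$ if $U\in J$ and equals $U$ otherwise, so $m(R(x),z)=m(U,z)$. Hence $q(R(x),v)$ is a structure, and it is not rank invariant.

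Suppose instead that $g(\tau,x)=g(x)$ for all $\tau$ and $x$. Fix $w_0$. Theorem 4.1, proved below, gives an additive structure for $q(\tau,x,w_0,z)$ that is not rank invariant. Adding $g(x)^T(w-w_0)$ gives such a structure for $q$. ■

**Proof of Theorem 3.3.** We may assume $\epsilon\le1$. Write $A\approx A'$ if $\mathrm E|A-A'|\le K\sqrt\epsilon$ for some $K$ depending only on $c$ and $C$. Since $Y(v)=\tilde q(R(v),v)$ almost surely,

$$\mathrm E|Y(v)-q(R(v),v)|\le\epsilon. \tag{A.2}$$

Fix $(x,z)$ and index by $w$. Apply the first equality of (A.1) to $w=\pm1$ with midpoint $0$. By (A.2) and $Y_1+Y_{-1}=2Y_0$, its right side is at most $4\epsilon$. Lemma A.1 gives $R_{\pm1}\approx R_0$.

Since $\dot q\le C$, we obtain $Y_{\pm1}\approx Q_{\pm1}(R_0)$. Linearity in $w$ then gives $G(x)\approx g(R_0,x)$, and $Y_w\approx Q_w(R_0)$ for all $w$. Together with (A.2) and $\dot q\ge c$, this yields $R_w\approx R_0$.

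Next, $G(x)$ does not involve $z$ and $|\dot g|\ge c$, so $R(x,0,z)\approx R(x,0,z_0)$. It follows that $M(z_1)\approx m(R(x,0,z_0),z_1)$ for every $x$. Finally, $|\dot m(\cdot,z_1)|\ge c$ gives $R(x,0,z_0)\approx R(x',0,z_0)$. The triangle inequality completes the proof. ■

**Proof of Theorem 4.1.**

*Step 1: the closure of $\mathcal I$ lies in $\mathcal M$.* Expanding the products shows that the conditions (4.2) are jointly equivalent to

$$\mathrm E\Big[\bigotimes_{j\in B}D_j\,\Big|\,R\Big]=\bigotimes_{j\in B}\mu_j(R)\quad\text{for every nonempty }B. \tag{A.3}$$

Fix $B$ and vectors $e_j\in\mathbb R^{p_j}$. For $L\subset B$ and small $t$, let $v^L$ be $v^*$ with block $j$ shifted by $te_j$ for each $j\in L$. Put $\Delta_j=Y(v^{\{j\}})-Y(v^*)$. Additivity gives, for real $u\ne0$,

$$\sum_{L\subset B}(-1)^{|B\setminus L|}e^{\mathrm iuY(v^L)}=e^{\mathrm iuY(v^*)}\prod_{j\in B}(e^{\mathrm iu\Delta_j}-1).$$

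The expectation of the left side depends only on $q$. Divide by $(\mathrm iut)^{|B|}$ and let $t\to0$. By dominated convergence, $\mathrm E[e^{\mathrm iuY(v^*)}\prod_{j\in B}e_j^TD_j]$ is the same for all regular additive structures. Continuity extends this to $u=0$.

One such structure is $q(U,\cdot)$. Uniqueness of Fourier transforms now gives (A.3), since $R$ and $Y(v^*)$ determine each other.

The set $\mathcal M$ is closed. Indeed, (A.3) can be tested against continuous functions of $R\in[0,1]$. Wasserstein convergence of order $k$ implies convergence of expectations of continuous functions with growth of order $k$ (Villani, 2009, Definition 6.8 and Theorem 6.9).

*Step 2: reduction to bounded deviations.* Represent a law in $\mathcal M$ as that of $(S,\mu(S)+\xi)$, where $S$ is uniform, $\xi\in\mathbb R^p$ and $p=\sum_jp_j$. Let $\alpha$ range over the nonempty sets of coordinates containing at most one coordinate from each block. Write $\xi^\alpha$ for the product of those coordinates. Condition (4.2) says that

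$$\mathrm E(\xi^\alpha|S)=0\quad\text{for all }\alpha. \tag{A.4}$$

Put $\bar\xi=\xi I\{\|\xi\|\le N\}$ and $b_\alpha(S)=\mathrm E(\bar\xi^\alpha|S)$. As $N\to\infty$, $b_\alpha(S)\to0$ in $L_1$. Hence, for fixed $\gamma\in(0,1)$, the event $E_N=\{\sum_\alpha|b_\alpha(S)|\le\gamma\}$ has probability tending to one.

On $E_N$, draw $\sigma\in\{-1,1\}^p$ with conditional probabilities

$$2^{-p}\Big\{1-\frac{1-\gamma}{\gamma}\sum_\alpha b_\alpha(S)\sigma^\alpha\Big\}.$$

Then $\mathrm E(\sigma^\alpha|S)=-(1-\gamma)b_\alpha(S)/\gamma$. Using an independent coin, set $\xi'=\bar\xi$ with probability $1-\gamma$ and $\xi'=\sigma$ otherwise. Off $E_N$, set $\xi'=0$.

The vector $\xi'$ is bounded and satisfies (A.4), and

$$\limsup_{N\to\infty}\mathrm E\|\xi'-\xi\|^k\le\gamma\,\mathrm E(\|\xi\|+\sqrt p)^k.$$

Since $\gamma$ is arbitrary, it suffices to approximate laws for which $\xi$ is bounded. Fix such a law.

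*Step 3: an additive structure containing independent noise.* Choose the components in (4.1) as

$$q_j(s,v_j)=q(s,v_1^*,\dots,v_j,\dots,v_k^*)-(1-1/k)q(s,v^*),$$

so that they inherit the smoothness of $q$. Fix $\delta\in(0,1/4)$ and let $J=[\delta,1-\delta]$. For $s\in J$ define

$$a_j(s,v_j)=\dot q_j(s,v_j)-\min_{\mathcal V_j}\dot q_j(s,\cdot)+\frac1k\min_{\mathcal V}\dot q(s,\cdot).$$

These functions sum to $\dot q$ and are bounded away from zero. For small $\kappa>0$, the functions

$$\rho_j(s,v_j)=\{4\kappa a_j-\kappa^2(8/k+\ddot q_j^2)\}^{1/2}$$

are therefore bounded above and away from zero, with bounded continuous gradients. Define

$$n_0=(\dot q-2\kappa,\,2\kappa,\,\kappa\ddot q_1,\dots,\kappa\ddot q_k)^T,\qquad n_j=(\rho_j,0,0)^T,$$

and stack $n_0,n_1,\dots,n_k$ into $n(s,v)\in\mathbb R^{4k+2}$. Every coordinate of $n$ is additive in $v$. With $\lambda_1=(1,1,0,\dots,0)^T$ and $\lambda_2=\kappa^{-1}(0,0,1,\dots,1)^T$ in $\mathbb R^{k+2}$, direct computation gives

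$$\|n\|=\dot q,\qquad\lambda_1^Tn_0=\dot q,\qquad\lambda_2^Tn_0=\ddot q. \tag{A.5}$$

Let $h(s)=\eta(s-\delta)^2(1-\delta-s)^2$ on $J$. Outside $J$, set $h$ and all terms containing it to zero. Let $\omega=(\omega_0,\omega_1,\dots,\omega_k)$ lie on the unit sphere of $\mathbb R^{4k+2}$, partitioned like $n$. Give $(S,r,\omega)$ the density

$$1+\omega_0^T\{r\dot h(s)\lambda_1+(2r-1)h(s)\lambda_2\} \tag{A.6}$$

relative to the uniform law on the product of $(0,1)^2$ and the sphere. This is a positive probability density for small $\eta>0$. The perturbation is odd in $\omega$, so $S$ remains uniform. Define the additive random function

$$Y^0(v)=q(S,v)+rh(S)\,n(S,v)^T\omega.$$

We claim that $Y^0(v)\sim F(\cdot|v)$. Fix $v$ and $s\in J$, and put $\zeta=n^T\omega/\dot q$. By (A.5), $n/\dot q$ is a unit vector. Under the uniform law on the sphere, the distribution of $\zeta$ is thus free of $s$, and $\mathrm E(\omega|\zeta)=\zeta n/\dot q$. By (A.5), the conditional mean of (A.6) given $\zeta$ is

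$$1+r\zeta\dot h+(2r-1)\zeta h\,\ddot q/\dot q.$$

Also $Y^0(v)=q+r\zeta h\dot q$. For each fixed $\zeta$, apply Lemma A.3 with $Q=q(\cdot,v)$ and $\ell=\zeta h$. Integrating over $\zeta$ and adding the contribution of $s\notin J$ gives

$$\mathrm E\varphi(Y^0(v))=\int_0^1\varphi(q(s,v))ds$$

for every bounded $\varphi\in C^1(\mathbb R)$. This proves the claim.

Let $\mathcal G$ be the $\sigma$-field generated by $S$, $r$, $\omega_0$ and $\|\omega_1\|,\dots,\|\omega_k\|$. The law of $(S,r,\omega)$ is invariant under separate rotations of $\omega_1,\dots,\omega_k$. Their directions are therefore independent, uniform on the sphere of $\mathbb R^3$, and independent of $\mathcal G$.

The first coordinate of such a direction is uniform on $[-1,1]$. Write it as $2A_j-1$. Then

$$Y^0(v)=q(S,v)+rh(S)n_0(S,v)^T\omega_0+\sum_{j=1}^kc_j(v_j)(A_j-1/2), \tag{A.7}$$

where $c_j(v_j)=2rh(S)\|\omega_j\|\rho_j(S,v_j)$. The $A_j$ are independent uniform variables, independent of $\mathcal G$. Everything else in (A.7) is $\mathcal G$-measurable.

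*Step 4: prescribing the marginal effects.* Given $(S,r,\omega)$, draw $\xi=(\xi_1,\dots,\xi_k)$ from its target conditional law given $S$. Choose $\Psi$ as in Lemma A.4 with $\Psi=1$ on $J$. Define

$$t_j(v_j)=\epsilon\sin\Big(\frac{v_j-v_j^*}{\epsilon\,c_j(v_j^*)}\Big)\in\mathbb R^{p_j},$$

with the sine applied coordinatewise, and put $t_j=0$ if $c_j(v_j^*)=0$. Since $\xi$ is bounded, we can choose $\epsilon>0$ so that $|\xi_j^Tt_j|\,\|\Psi'\|_\infty\le1/2$ always. Let $Y(v)$ be (A.7) with each $A_j$ replaced by

$$A_j(v_j)=H(\xi_j^Tt_j(v_j),A_j).$$

The function $Y(\cdot)$ is additive and continuously differentiable.

Fix $v$. By Lemma A.4, the density of $(A_1(v_1),\dots,A_k(v_k))$ given $\mathcal G$, at $u\in[0,1]^k$, is

$$\mathrm E\Big[\prod_{j=1}^k\{1-\xi_j^Tt_j(v_j)\Psi'(u_j)\}\,\Big|\,\mathcal G\Big]=1.$$

The equality holds because the $t_j$ are $\mathcal G$-measurable, so every nonconstant term of the expanded product vanishes by (A.4). Thus $Y(v)$ has the same law as $Y^0(v)$, namely $F(\cdot|v)$.

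Differentiation gives

$$\nabla_jY(v)=\nabla_jq(S,v)+c_j(v_j)\nabla_jA_j(v_j)+O(\eta),$$

where the remainder is bounded by a nonrandom multiple of $\eta$, uniformly in $v$. The middle term vanishes if $S\notin J$. Otherwise its norm is at most $2\|\xi_j\|\rho_j(S,v_j)/\rho_j(S,v_j^*)$, which is bounded. Hence $Y(\cdot)$ is a regular additive structure.

*Step 5: passage to the limit.* At $v=v^*$, Lemma A.4 gives, almost surely,

$$D_j=\mu_j(S)+I\{S\in J\}\Psi(A_j)\xi_j+O(\eta),\qquad Y(v^*)=q(S,v^*)+O(\eta).$$

Since $F(\cdot|v^*)$ is uniformly continuous, $|R-S|$ is bounded by a nonrandom quantity that tends to zero with $\eta$. The factor $I\{S\in J\}\Psi(A_j)$ lies in $[0,1]$ and equals one with probability at least $1-4\delta$.

As $\eta\to0$, the $L_k$ distance between $(R,D)$ and $(S,\mu(S)+\xi)$ therefore has limit superior at most $k(4\delta)^{1/k}\operatorname{ess\,sup}\|\xi\|$. The second vector has exactly the target law. Letting $\delta\to0$ completes the proof. ■

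**Proof of Corollary 4.2.** Let $\bar\mu$ be the chosen coordinate of $\mu$. Let $\zeta$ be independent of a uniform $S$, equal to $1$ with probability $1-\gamma$ and to $-(1-\gamma)/\gamma$ otherwise. Set the chosen coordinate of $\xi$ equal to $\{1+|\bar\mu(S)|\}\zeta$, and set the others to zero.

The law of $(S,\mu(S)+\xi)$ belongs to $\mathcal M$, and under it the chosen effect is positive with probability at least $1-\gamma$. By Theorem 4.1 and the portmanteau theorem, some regular additive structure makes this probability exceed $1-2\gamma$. Replacing $\zeta$ by $-\zeta$ gives a structure under which it is below $2\gamma$.

A mixture of two regular additive structures is again one. Taking $2\gamma<\min(\pi,1-\pi)$ and mixing gives probability exactly $\pi$. ■
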